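\documentclass[letterpaper]{article}
\usepackage{times,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\myproof}{\noindent{\bf Proof:\ \ }}
\newcommand{\myqed}{\hfill$\Box$\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ev}{\mathcal{E}}

\title{A Sharp Threshold for Borda Manipulation by Two Voters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large a lead two unweighted manipulators need before
Borda manipulation stops being hard. Suppose there are $m$ candidates,
and let $\lambda$ be the margin by which the manipulators could win if
they were allowed to split their votes into fractions. For every fixed
$\varepsilon>0$, we prove that manipulation is NP-complete even when
$\lambda\ge m/8-m^\varepsilon$. Once $\lambda$ exceeds $m/8$ by a
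logarithmic term, a manipulation always exists and can be found in
polynomial time. More generally, if at most $\mu\ge2$ of the other
candidates share any score, the worst-case cost of casting whole votes
is $(\frac18-\frac1{4\mu})m$ points, up to an additive $O(\log m)$.
Three well known greedy methods miss the threshold: they can all fail
when two votes are enough to win by $m/4-2$ points.
\end{abstract}

\section{Introduction}

Computational complexity can protect an election only on those
instances where manipulation is hard. It is therefore useful to know
where such instances lie. For the Borda rule, Davies, Katsirelos,
Narodytska and Walsh \cite{dknw}, and independently Betzler,
Niedermeier and Woeginger \cite{bnw}, proved that manipulation by two
unweighted voters is NP-hard. Both reductions build tight elections,
in which a group of candidates can absorb the fewest points that the
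manipulators could give them and not one point more. Does hardness
survive when every group has points to spare?

The points to spare are measured by the \emph{fractional margin}
$\lambda$. This is the best winning margin when votes are divisible, a
relaxation studied by Xia, Conitzer and Procaccia \cite{xcp}. Keller,
Hassidim and Hazon \cite{khh} showed, using a single manipulator, that
it can overestimate the true margin by $\Omega(m)$ with $m$ candidates.
Examples where the relaxation fails for two voters are also known, in
the language of permutations \cite{lly} and of probability
\cite{mww,ck}. As far as we know, the largest possible error for two
voters has not been determined.

Our main contribution is to show that this error is $m/8$, up to a
logarithmic term, and that NP-hardness extends almost all the way to
it. For two unweighted manipulators, the problem is NP-complete when
$\lambda\ge m/8-m^\varepsilon$, for any fixed $\varepsilon>0$
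(Theorem~\ref{t:hard}). On the other hand, a polynomial time method
always achieves a margin of $\lambda-m/8-O(\log m)$
(Theorem~\ref{t:alg}). Hence the constant $1/8$ in the hardness result
cannot be raised unless P $=$ NP.

Davies et al.\ single out elections with no tied scores as a case that
may be easier. Our argument measures the effect of ties. If no more
than $\mu\ge2$ opponents of the preferred candidate share a score, the
worst-case error is $(\frac18-\frac1{4\mu})m+O(\log m)$, and this
coefficient is exact for every $\mu$ (Theorem~\ref{t:tight}). Finally,
we give one family of elections on which \textsc{Reverse},
\textsc{Largest Fit} and \textsc{Average Fit} all fail at about twice
the threshold (Theorem~\ref{t:greedy}).

\section{Background}

A Borda vote gives the $m$ candidates the scores $m-1,\ldots,0$ in
order of preference, and the largest total wins. Two manipulators want
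candidate $d$ to win. They know the score $s(i)$ that each candidate
$i$ has from the other votes, and ties are broken in their favour. We
may assume that both rank $d$ first. We call the other $N=m-1$
candidates \emph{rivals}. Following \cite{dknw}, the \emph{gap} of
rival $i$ is $g_i=s(d)+2(m-1)-s(i)$. We number the rivals so that
$g_1\le\cdots\le g_N$. The \emph{tie size} is the largest number of
rivals with the same gap.

The manipulating votes are two bijections $\sigma,\pi$ from the rivals
to $\{0,\ldots,N-1\}$. Their \emph{margin} is
$\min_i(g_i-\sigma(i)-\pi(i))$. We write $M$ for the largest possible
margin, so a manipulation exists iff $M\ge0$. Any $k$ rivals together
receive at least $k(k-1)$ points. Thus $M$ is at most the following
quantity.

\begin{definition}[Fractional margin]
$$\lambda=\min_{1\le k\le N}\left(\frac{g_1+\cdots+g_k}{k}-(k-1)\right).$$
\end{definition}

By standard facts on majorization \cite{moa}, $\lambda$ is the best
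margin when each manipulator may cast a convex combination of votes.
So $\lambda-M$ is the additive integrality gap of the natural linear
program in \cite{khh}. Our proofs use only the formula.

\begin{example}
Suppose nine rivals have gap $11$ and seven have gap $23$. Then
$\lambda=5/4$. However, the two votes contain eight scores of $12$ or
more. The first nine rivals can take none of these, and the other seven
can take only one each. Hence $d$ cannot win.
\end{example}

We describe elections by their gaps. By Lemma~\ref{l:pad} in the
Appendix, any integer gap vector can be realized by adding one harmless
rival, without changing $M$, $\lambda$ or the tie size.

We reduce from the same problem as \cite{dknw}. It is strongly
NP-complete \cite{yhl}.

\begin{definition}[Permutation Sum]
The input is a list of integers $X_1,\ldots,X_n$ between $2$ and $2n$
with total $n(n+1)$. The question is whether there are permutations
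$\alpha,\beta$ of $\{1,\ldots,n\}$ with $\alpha(j)+\beta(j)=X_j$ for all
$j$.
\end{definition}

\section{Complexity of manipulation}

In Example 1 there are enough points to spare, but too few places for
the large scores. We use this shortage to hide a tight instance inside
an election with a large fractional margin.

\begin{theorem}\label{t:hard}
For every fixed $\varepsilon>0$, Borda manipulation by two unweighted
voters is NP-complete on elections with
$\lambda\ge m/8-m^\varepsilon$.
\end{theorem}
\myproof
The two votes certify membership in NP. Given an instance of
Permutation Sum, let $q=(n+1)^{\lceil1/\varepsilon\rceil}$ and $L=3q$.
We use $N=4q$ rivals:
\begin{itemize}
\item $\ell=2q+n$ \emph{low} rivals with gap $L-1$;
\item $2(q-n)$ \emph{high} rivals with gap $2L-1$;
\item $n$ \emph{special} rivals, the $j$th with gap $2L-2+X_j$.
\end{itemize}
Lemma~\ref{l:pad} turns these gaps into an election with $m=4q+2$
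candidates in polynomial time.

We first bound $\lambda$. For $k\le\ell$, the $k$th term in its
definition is $L-k\ge q-n$. For $\ell\le k\le N$, the term is at least
$2L-k-L\ell/k$. This expression is concave in $k$. It equals $q-n$ at
$k=\ell$, and $q/2-3n/4$ at $k=N$. Since $m^\varepsilon\ge n+1$,
$$\lambda\ge q/2-n\ge m/8-m^\varepsilon.$$
We now show that Permutation Sum has a solution iff $M\ge0$.

($\Rightarrow$) Let $\alpha,\beta$ be a solution. We assign pairs of
scores as follows.
\begin{itemize}
\item Special rival $j$ gets $(L-1+\alpha(j),\,L-1+\beta(j))$.
\item For $n\le t<q$, two high rivals get $(L+t,\,L-1-t)$ and its
reverse.
\item For $0\le t<n$, two low rivals get $(t,\,L-1-t)$ and its reverse.
\item For $n\le t<2q$, one low rival gets $(t,\,2q+n-1-t)$.
\end{itemize}
Each vote uses every score from $0$ to $N-1$ once. As $n\le q$, no gap
is exceeded.

($\Leftarrow$) Call a score \emph{large} if it is at least $L$. The two
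votes contain $2q$ large scores. A low rival can take none of them, a
high rival at most one, and a special rival at most two. These limits
sum to exactly $2q$, so every special rival takes two. Write the scores
of special rival $j$ as $L-1+\alpha(j)$ and $L-1+\beta(j)$. Then
$\alpha$ and $\beta$ are injections into the positive integers with
$\alpha(j)+\beta(j)\le X_j$. Each has sum at least $n(n+1)/2$, whilst
the $X_j$ have sum $n(n+1)$. Hence both are permutations of
$\{1,\ldots,n\}$, and all the inequalities are equalities.
\myqed

\section{A continuous relaxation}

We next show that no other obstruction costs appreciably more than the
one just used. We begin with a continuous version of the problem. The
scores in the two votes become uniform random variables $U$ and $V$,
and the gap becomes a random variable $X$. A \emph{coupling} is a joint
distribution with these three marginals. For $\rho>0$, define
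$$c(\rho)=\max\left\{0,\ \frac18-\frac1{4\rho}\right\}.$$

\begin{theorem}\label{t:cont}
Let $X$ be a bounded random variable with density at most $\rho$.
Suppose that its quantile function $Q$ satisfies
\begin{equation}\label{e:prefix}
\int_0^pQ(t)\,dt\ge p^2\qquad(0\le p\le1).
\end{equation}
Then $X$ can be coupled with $U$ and $V$, both uniform on $[0,1]$, so
that $U+V\le X+c(\rho)$ almost surely.
\end{theorem}

We choose the coupling to minimize the mean square of the error
$Z=U+V-X$, and then examine $Z$ one level at a time. At almost every
level, either (\ref{e:prefix}) bounds the average error above that
level, or $Z$ has a large density there. Since the total probability is
one, the second case cannot continue for long.

We use the duality theorem for transport with several marginals
\cite{kellerer}. For a continuous cost on a product of compact
intervals, it provides an optimal coupling and one bounded Borel
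function of each coordinate. The sum of these functions is everywhere
at most the cost, and equals it almost surely under every optimal
coupling. Differentiating this relation is a standard technique
\cite{gs,pass}.

\medskip
\myproof
Write $c=c(\rho)$. We proceed in four steps.

\emph{Step 1: optimality conditions.}
Take a coupling that minimizes $\E Z^2$. Averaging it with its mirror
image, we may assume that it is unchanged when $U$ and $V$ are
exchanged. Duality gives $F,G,H$ with
$$F(u)+G(v)+H(x)\le\tfrac12(u+v-x)^2,$$
and with equality almost surely. Replace $F$ by
$\inf_{v,x}[\frac12(u+v-x)^2-G(v)-H(x)]$, and then treat $G$ and $H$ in
the same way. This keeps both properties. Each function is now $t^2/2$
plus a concave Lipschitz function of its argument $t$. By symmetry, we
can replace both $F$ and $G$ by their average, which we again call $F$.

Let $\varphi$ be the right derivative of $F$ on $(0,1)$, and let $\psi$
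be the right derivative of $-H$. The function $\varphi$ is bounded and
right continuous, and $\varphi(t)-t$ is non-increasing. Similarly,
$\psi(t)+t$ is non-decreasing. So both are differentiable almost
everywhere. The variables $U,V,X$ have densities. Hence $(U,V,X)$ is
almost surely an interior minimum of
$\frac12(u+v-x)^2-F(u)-F(v)-H(x)$, at which this function has a second
order expansion. The first order terms give
\begin{equation}\label{e:first}
Z=\varphi(U)=\varphi(V)=\psi(X).
\end{equation}
The second order terms give, for all real $\xi,\eta,\zeta$,
\begin{equation}\label{e:second}
(\xi+\eta-\zeta)^2-\varphi'(U)\xi^2-\varphi'(V)\eta^2+\psi'(X)\zeta^2\ge0.
\end{equation}

Let $\Ev$ be the event $\varphi'(V)>0$. Substituting $(-1,1,0)$ and
$(0,1,1)$ in (\ref{e:second}) shows that $\varphi'(U)<0$ and
$\psi'(X)>0$ on $\Ev$. In particular, $\Ev$ is almost surely disjoint
from its mirror image $\Ev'=\{\varphi'(U)>0\}$. Put $w=1/|\varphi'|$
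and $\gamma=1/|\psi'|$. On $\Ev$, substitute $\xi=-w(U)$,
$\zeta=\gamma(X)$ and $\eta=w(U)+\gamma(X)+1$. Then (\ref{e:second})
reads $\eta-\eta^2/w(V)\ge0$. Therefore
\begin{equation}\label{e:width}
w(V)\ge w(U)+\gamma(X)+1\qquad\mbox{on }\Ev.
\end{equation}

\emph{Step 2: restriction to one level.}
For real $s$, define
\begin{align*}
A_s&=\{u:\varphi(u)=s,\ \varphi'(u)<0\},\\
B_s&=\{v:\varphi(v)=s,\ \varphi'(v)>0\},\\
C_s&=\{x:\psi(x)=s,\ \psi'(x)>0\}.
\end{align*}
As $\varphi$ never jumps upwards, it must rise through a level between
any two falls through it. Lemma~\ref{l:level} in the Appendix makes
this precise. Almost every $s$ is \emph{regular}, by which we mean:
\begin{itemize}
\item[(a)] $A_s$ and $B_s$ are finite, and $|A_s|\le|B_s|+1$;
\item[(b)] if $B_s$ is empty, then $\{\varphi>s\}$ agrees with an
interval $(0,p)$ up to a null set.
\end{itemize}

Let $W(s)=\sum_{v\in B_s}w(v)$. By (\ref{e:first}) and the change of
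variables formula (\ref{e:area}) in the Appendix,
$\Pr(\Ev,Z\in S)=\int_SW(s)\,ds$ for every Borel set $S$. The same holds
for $\Ev'$, so
\begin{equation}\label{e:density}
\Pr(Z\in S)\ge\int_S2W(s)\,ds.
\end{equation}
Conditioning on $Z$, write the restriction of the coupling to $\Ev$ as
$\int P_s\,ds$, where $P_s$ has total mass $W(s)$. For almost every $s$,
the measure $P_s$ is carried by triples in $A_s\times B_s\times C_s$
that satisfy $u+v-x=s$ and (\ref{e:width}). For any interval $J$,
formula (\ref{e:area}) also gives
\begin{align*}
\int_SP_s(V\in J)\,ds&=\int_S\sum_{v\in B_s\cap J}w(v)\,ds,\\
\int_SP_s(U\in J)\,ds&\le\int_S\sum_{u\in A_s\cap J}w(u)\,ds,\\
2\int_SP_s(X\in J)\,ds&\le\rho\int_S\sum_{x\in C_s\cap J}\gamma(x)\,ds.
\end{align*}
The factor $2$ arises because $\Ev$ and $\Ev'$ contribute equally to the
event $\{X\in J,\ \psi'(X)>0,\ \psi(X)\in S\}$. Since $S$ is arbitrary,
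for almost every $s$ the integrands obey the same relations for all $J$
with rational endpoints. The sums have finite integrals, so they are
finite for almost every $s$. Shrinking $J$ to a point, we obtain
\begin{equation}\label{e:marg}
P_s(V=v)=w(v),\quad P_s(U=u)\le w(u),\quad
P_s(X=x)\le\tfrac\rho2\gamma(x)
\end{equation}
for almost every $s$ and all $u\in A_s$, $v\in B_s$, $x\in C_s$.

\emph{Step 3: counting at one level.}
Fix a regular $s$ at which the conclusions of Step 2 hold, and suppose
that $B_s$ is not empty. Let $p(u,v)=P_s(U=u,V=v)$. This is a finite
matrix with total $W=W(s)>0$. Its column sums are $w(v)$, and its row
sums $r(u)$ are at most $w(u)$. The pair $(u,v)$ determines $x=u+v-s$.
So (\ref{e:width}) and (\ref{e:marg}) show that, whenever $p(u,v)>0$,
$$w(v)-r(u)\ge1+\frac2\rho\,p(u,v).$$
Multiply by $p(u,v)/(r(u)w(v))$ and sum over the positive entries. If
$h$ is the number of non-zero rows, the result is
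$$h-|B_s|\ \ge\ \sum\frac{p(u,v)}{r(u)w(v)}
+\frac2\rho\sum\frac{p(u,v)^2}{r(u)w(v)}.$$
The right side is positive. By (a), it follows that $h=|B_s|+1\ge2$,
and the left side is $1$. The first sum is at least $h/W$ because
$w(v)\le W$. The second sum is at least $1$ by the Cauchy--Schwarz
inequality, because $\sum p(u,v)=W$ and $\sum r(u)w(v)\le W^2$. Thus
$1\ge2/W+2/\rho$. We have proved that, for almost every $s$,
\begin{equation}\label{e:key}
B_s\ne\emptyset\quad\Longrightarrow\quad
c>0\ \mbox{ and }\ 2W(s)\ge\frac1{2c}.
\end{equation}

\emph{Step 4: the largest error.}
Let $z$ be the essential supremum of $Z$. We may assume $z>0$. Let
$S_0$ be the set of regular $s<z$ for which $B_s$ is empty. This set is
not empty, as $\varphi$ is bounded.

Take $s\in S_0$ and let $p=\Pr(Z>s)>0$. By (\ref{e:first}) and (b), the
events $\{Z>s\}$, $\{U<p\}$ and $\{V<p\}$ almost surely coincide. The
integral of $U+V$ over this event is $p^2$. By (\ref{e:prefix}), the
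integral of $X$ over any event of probability $p$ is at least $p^2$.
Hence $\E[Z\,1_{Z>s}]\le0$. This forces $s<0$, and gives
\begin{equation}\label{e:tail}
\E[(Z-s)\,1_{Z>s}]\le-sp\le-s.
\end{equation}

Put $s_0=\sup S_0\le0$ and $R=z-s_0>0$. For almost every $s$ between
$s_0$ and $z$, the set $B_s$ is not empty. By (\ref{e:density}) and
(\ref{e:key}), we have $c>0$, and the left side of (\ref{e:tail}) is at
least
$$\int_{s_0}^z\frac{t-s_0}{2c}\,dt=\frac{R^2}{4c}.$$
This holds for every $s\in S_0$, so $s_0\le-R^2/(4c)$. Finally,
$$z=R+s_0\le R-\frac{R^2}{4c}=c-\frac{(R-2c)^2}{4c}\le c.$$
\myqed

\section{An approximation method}

We use Theorem~\ref{t:cont} only to show that a small linear program
is feasible. For a target margin $\theta$, the program $LP(\theta)$ has
a variable $y(i,a,b)\ge0$ for each rival $i$ and each pair of scores
$a,b\in\{0,\ldots,N-1\}$ with $a+b\le g_i-\theta$. It requires every
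rival $i$, every first score $a$ and every second score $b$ to have
total weight $1$. This is the configuration program of \cite{khh} for
two voters. They round it with a loss of $O(\sqrt{m\log m})$ points.
We use iterated rounding instead, an idea from bin packing and
discrepancy theory \cite{kk,epr}. Let $T=\lceil\log_{4/3}(3N)\rceil$.

\begin{lemma}\label{l:round}
If $LP(\theta)$ is feasible, then two votes with margin at least
$\theta-8T-8$ can be found in polynomial time.
\end{lemma}
\myproof
Start from a basic solution, which has at most $3N$ non-zero variables.
Suppose that $f>8$ variables lie strictly between $0$ and $1$. Sort them
by $a$, and cut the list into consecutive groups of eight, with the
last group possibly smaller. Do the same for $b$. Fix all other
variables. Now move to a vertex of the polytope of values in $[0,1]^f$
that preserve the total of every rival and of every group.

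A rival with a fractional variable has at least two of them. So there
are at most $f/2+2\lceil f/8\rceil\le3f/4+2$ equations, and at most this
many variables remain fractional. Thus $f-8$ falls to at most $3/4$ of
its value. After at most $T$ rounds we have $f\le8$. At most four
rivals are then unsettled, and we give each of them any one of its
remaining pairs. Every rival $i$ now has a single pair with
$a_i+b_i\le g_i-\theta$.

Consider the weight on triples with $a\le t$, which is initially $t+1$.
In any round, this threshold splits at most one of the groups sorted by
$a$. One side of that group has at most four variables, so the weight
changes by at most $4$. The final step also changes it by at most $4$.
Hence at most $t+1+4T+4$ rivals have $a_i\le t$. Let $\sigma$ assign the
scores $0,\ldots,N-1$ in increasing order of $a_i$. Then
$\sigma(i)\le a_i+4T+4$. We construct $\pi$ from the $b_i$ in the same
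way.
\myqed

\begin{theorem}\label{t:alg}
In any Borda election with $N$ rivals and tie size at most $\mu$, two
unweighted manipulators can find in polynomial time votes with margin
at least
$$\lambda-c(\mu)N-8T-10.$$
In particular, whatever the tie size, they can make $d$ win if
$\lambda\ge m/8+8T+10$.
\end{theorem}
\myproof
Choose a rival $I$ uniformly at random, and independently choose $Y$
uniformly from $[0,1]$. Let
$$X=\frac{g_I-\lambda+1+Y}{N}.$$
As the gaps are integers, $X$ has density at most $\mu$. Its quantile
function is at least $(g_k-\lambda+1)/N$ between $(k-1)/N$ and $k/N$.
By the definition of $\lambda$, we have
$\sum_{i\le k}(g_i-\lambda+1)\ge k^2$. So $\int_0^pQ$ is bounded below
by the piecewise linear function that equals $p^2$ at the multiples of
$1/N$. Since $p^2$ is convex, (\ref{e:prefix}) holds.

Take the coupling from Theorem~\ref{t:cont}, and draw $I$ from its
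conditional distribution given $X$. The scores $a=\lfloor NU\rfloor$
and $b=\lfloor NV\rfloor$ are both uniform on $\{0,\ldots,N-1\}$.
Almost surely,
$$a+b\le NX+c(\mu)N\le g_I-\lambda+2+c(\mu)N.$$
Hence $N$ times the distribution of $(I,a,b)$ is a solution of
$LP(\theta)$ for $\theta=\lambda-c(\mu)N-2$. We now apply
Lemma~\ref{l:round}. The last claim follows from $c(\mu)<1/8$.
\myqed

\section{Theoretical properties}

The coefficient $c(\mu)$ cannot be improved for any tie size. For
$\mu\le2$ it is zero, and we always have $M\le\lambda$. For larger
$\mu$, we spread out the two groups of rivals in Example 1.

\begin{theorem}\label{t:tight}
For all integers $\mu\ge2$ and $m\ge6$, there is an election with $m$
candidates and tie size at most $\mu$ in which two manipulators cannot
make $d$ win, and $\lambda-M\ge c(\mu)(m-5)$. Consequently, the largest
value of $\lambda-M$ over elections with $m$ candidates and tie size at
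most $\mu$ is
$$\left(\frac18-\frac1{4\mu}\right)m+O(\log m),$$
uniformly in $\mu$. With no limit on ties, it is $m/8+O(\log m)$.
\end{theorem}
\myproof
Choose $N=4q$ with $m-5\le N\le m-2$, and let $L=3q$. We give gaps for
$N$ rivals, and reach $m$ candidates by applying Lemma~\ref{l:pad}
between one and four times. There are $\ell=2q+1$ low rivals with gaps
$L-1-\lfloor j/\mu\rfloor$ for $0\le j\le2q$. There are $2q-1$ high
rivals with gaps $2L-1-\lfloor j/\mu\rfloor$ for $0\le j\le2q-2$. Every
high gap exceeds every low gap, so the tie size is at most $\mu$. The
$2q$ scores of $L$ or more would have to go to different high rivals.
Hence $M\le-1$.

Let $\lambda_0=c(\mu)N-1=q/2-q/\mu-1$, and put
$$D(k)=g_1+\cdots+g_k-k(k-1)-k\lambda_0.$$
Within each group, consecutive gaps differ by at most $1$. So $D$ is
concave on $[0,\ell]$ and on $[\ell,N]$. In each group, the average of
$\lfloor j/\mu\rfloor$ is at most $q/\mu$. This gives $D(0)=0$,
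$D(\ell)/\ell\ge q/2$ and $D(N)/N\ge1/4$. Thus $D\ge0$ throughout, and
$\lambda\ge\lambda_0$. It follows that $\lambda-M\ge c(\mu)N$.

Theorem~\ref{t:alg} supplies the upper bound. Taking $\mu=m$ removes the
limit on ties.
\myqed

We next compare the threshold with three greedy methods.
\textsc{Reverse} \cite{zpr} builds one vote at a time, giving larger
scores to rivals with larger remaining gaps. The other two methods
\cite{dknw} hand out single scores to rivals who have had fewer than
two. \textsc{Largest Fit} gives the largest unused score to the rival
with the largest remaining gap. \textsc{Average Fit} picks the rival
with the largest remaining gap per missing score, and gives it the
largest unused score that fits. With three manipulators,
\textsc{Reverse} is known to miss wins of linear margin \cite{khh}.

\begin{theorem}\label{t:greedy}
For every odd $r\ge3$, there is an election with $m=2r+2$ candidates in
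which two manipulators can achieve margin $m/4-2$, but none of
\textsc{Reverse}, \textsc{Largest Fit} and \textsc{Average Fit} finds a
manipulation with two votes.
\end{theorem}
\myproof
For each $0\le j<r$, take two rivals with gap $2r-2+j$. All three
methods give the top score of both votes to the extra rival from
Lemma~\ref{l:pad}, so we can ignore it. The scores $0,\ldots,2r-1$
remain.

For $0\le t<r$, pair the score $t$ with
$r+((t+\frac{r-1}2)\bmod r)$. These pairs use every score once. The sum
of pair $t$ is $\frac{3r-1}2+j$, where $j=2t\bmod r$, and each $j$ occurs
once. Give this pair, in its two orders, to the two rivals with gap
$2r-2+j$. The margin is $(r-3)/2=m/4-2$.

The first vote of \textsc{Reverse} gives the scores $2j$ and $2j+1$ to
the rivals with gap $2r-2+j$. Every remaining gap is then at most
$2r-2$, so the second vote cannot place the score $2r-1$.

The other two methods begin by giving $r+j$ to each rival with gap
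$2r-2+j$, in decreasing order of $j$. Indeed, a rival served in this way
has remaining gap $r-2$. An unserved rival has gap at least $2r-2$ and
average at least $r-1$, so it takes priority under both methods. Once
every rival has been served, the score $r-1$ fits nowhere.
\myqed

\section{Related problems}

When the gaps sum to $N(N-1)$, a manipulation is a permutation matrix
with prescribed diagonal sums \cite{dknw}. Nordh \cite{nordh} and
Bebeacua et al.\ \cite{bmps} conjecture, in this case, that
$\lambda\ge0$ suffices if the gaps are distinct. Li, Liu and Yao
\cite{lly} proved the analogue for doubly stochastic matrices.
Theorem~\ref{t:alg} does not settle the conjecture, as it loses a
logarithmic number of points. Theorem~\ref{t:tight} shows that once
three rivals may tie, the test can be wrong by about $m/24$ points.

The continuous problem has been studied in probability. Condition
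(\ref{e:prefix}), together with $\E X=1$, says that $X$ is below the
uniform distribution on $[0,2]$ in convex order. Mao, Wang and Wang
\cite{mww} showed that convex order characterizes sums of three or more
standard uniform variables, but not sums of two. Their counterexamples
have two atoms. Our examples with two groups are of the same kind, as
is Example 3.3 of \cite{lly}. Chaudhary and Khandelwal \cite{ck} showed
that convex order suffices for two summands when the density is at most
$1$, and can fail when it exceeds $2$. They leave open the range
between, on which $c$ vanishes. For our purposes, the essential content
of Theorem~\ref{t:cont} is its sharp bound on the size of the failure
above density $2$, since this is what fixes the threshold.

\section{Conclusions}

We have shown that Borda manipulation by two unweighted voters stays
NP-complete up to a fractional margin of $m/8-m^\varepsilon$, and always
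succeeds from $m/8+O(\log m)$ onwards. We have also found the worst-case
cost of casting whole votes for every tie size, up to a logarithmic
term. Two questions remain. We do not know whether the logarithmic term
is needed. Nor do we know whether a greedy method can reach the
threshold, which the three methods considered here do not.

\section{Appendix: Two technical lemmas}

The first lemma turns gaps into votes.

\begin{lemma}\label{l:pad}
Let $g_1,\ldots,g_N$ be integers and let $\Gamma=\max_i|g_i|$. In time
polynomial in $N$ and $\Gamma$, we can construct an election whose gaps
are $g_1,\ldots,g_N$ and one further gap $g^*>2\Gamma+4N$. The further
rival does not change $M$, $\lambda$ or the tie size.
\end{lemma}
\myproof
We use Lemma 1 of \cite{dknw}. Given non-negative integers $Y_i$ for all
candidates but one, it constructs $2\sum_iY_i$ votes under which
candidate $i$ scores $C+Y_i$ and the last candidate scores at most $C$,
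for some $C$. Take $Y_d=2\Gamma+2N$ and $Y_i=Y_d+2(N+1)-g_i$. This gives
the stated gaps.

Moving the new rival to second place in both votes raises no other
score. It leaves that rival behind $d$ by $g^*-2N>\Gamma$, which exceeds
the old values of $\lambda$ and $M$. So $M$ is unchanged. The one new
term in the definition of $\lambda$ is a weighted average of the old
last term and $g^*-2N$. So $\lambda$ is unchanged too. Finally, $g^*$
differs from every other gap.
\myqed

The second lemma uses the area formula in one dimension
\cite[3.1.8 and 3.2.5]{federer}. Let $f$ have bounded variation on an
interval, and let $\Omega$ be the set where $f'$ exists, is finite and
is non-zero. Then, for every Borel function $\chi\ge0$,
\begin{equation}\label{e:area}
\int_\Omega\chi(t)\,dt=\int_{\mathbb R}\ \sum_{t\in\Omega,\ f(t)=s}
\frac{\chi(t)}{|f'(t)|}\,ds.
\end{equation}

\begin{lemma}\label{l:level}
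Let $\varphi$ be bounded and right continuous on $(0,1)$, with
$\varphi(t)-t$ non-increasing. Then almost every $s$ has properties (a)
and (b) from the proof of Theorem~\ref{t:cont}.
\end{lemma}
\myproof
Since $\varphi'\le1$, formula (\ref{e:area}) gives $\int|B_s|\,ds\le1$.
We discard the null set of levels where $B_s$ is infinite. We also
discard the countably many levels where $\{\varphi=s\}$ has positive
measure.

For rational $a\in(0,1)$, let $\Phi_a(t)=\sup_{[a,t]}\varphi$ for
$t\ge a$. This function is non-decreasing and $1$-Lipschitz. Call $t$
\emph{bad} for $a$ if $\varphi$ or $\Phi_a$ is not differentiable at
$t$, or if $\Phi_a'(t)=0$. A Lipschitz function maps null sets to null
sets, and maps the zeros of its derivative to a null set. So the bad
points have a null image under $\Phi_a$. We discard these images for
all $a$.

Let $s$ be a remaining level. We claim that if $a<b$ and
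$\varphi(a)<s<\varphi(b)$, then $B_s$ meets $(a,b)$. By right
continuity, we may increase $a$ slightly to make it rational. There is
then a point $v\in(a,b)$ with $\Phi_a(v)=s$. It is not bad, so
$\Phi_a'(v)>0$ and $\varphi$ is differentiable at $v$. We must have
$\varphi(v)=s$, as otherwise $\Phi_a$ would be constant just to the
right of $v$. The non-negative function $\Phi_a-\varphi$ thus has a
minimum at $v$. Hence $\varphi'(v)=\Phi_a'(v)>0$, which proves the
claim.

Between any two points of $A_s$ there are such $a$ and $b$, and
therefore a point of $B_s$. This gives (a). If $B_s$ is empty, the claim
shows that every point with $\varphi>s$ lies to the left of every point
with $\varphi<s$. As $\{\varphi=s\}$ is null, this gives (b).
\myqed

\end{document}
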